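# Private Evolution without Reachability: Learned Metrics and Nearly Free Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private Evolution (PE) builds differentially private synthetic data by letting private records vote on a generator's outputs. Its known guarantees need the generator to move toward the data in Euclidean distance, and they pay for privacy at every iteration. McMillan, Talwar, and Zhou suggested that a metric learned from the generator alone might remove the first restriction. We show that both can be removed. We give a variant of PE whose metric minimizes a contrastive loss on public runs of the generator, and whose sample complexity is polylogarithmic in the number of iterations. With no geometric assumption, it reproduces in total variation the generator's variations of real records, although the generator never sees a record. Its error is the error of the metric plus a clustering cost that no private algorithm can avoid. On any compact $k$-dimensional manifold with Brownian variations and $k\ge2$, the metric is learnable in polynomial time and the Wasserstein error is $\tilde O((\varepsilon n)^{-1/k})$.

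## 1 Introduction

A differentially private (DP) synthetic dataset can be shared, queried, and trained on indefinitely after its privacy cost is paid once. Private Evolution (PE) [LGK+24, XLB+24] produces such datasets with only sampling access to a foundation model. It requests variations of the current synthetic points, lets each private record vote for its nearest variation, and keeps candidates according to noisy vote counts. The model's provider sees only privatized queries.

The existing theory of PE is geometric. Early analyses prove Wasserstein convergence for Gaussian variations [LGK+24, GFR25]. McMillan, Talwar, and Zhou [MTZ26] allow general generators under a *reachability* condition: a $1/\lambda$ fraction of the generator's variance must point toward each private record. They obtain $W_1$-error $\tilde O(\lambda^{1+1/(2k)}(\varepsilon n)^{-1/k})$ in doubling dimension $k$. From a warm start, they also recover well-separated clusters of size $\tilde\Omega(\lambda^{1/4}\sqrt{n/\varepsilon})$.

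Without reachability, they observe, PE can stall even when the generator moves along a winding curve. They propose replacing Euclidean distance by a learned metric, and suggest that it may be learnable without private data. This proposal faces two obstacles. We need a public training objective that controls the behavior of PE. Also, a generator that has to wander may need a large number $T$ of iterations, and the noise in PE grows as $\sqrt T$.

One metric overcomes both. Let the generator run freely, and train the metric to recognize the steps it took, given the point where it ended. A record voting under the ideal such metric makes the generator behave as if it were conditioned to end at that record. The whole trajectory then reveals no more about the record than its last synthetic point does. We give a selection rule that turns this fact into a worst-case privacy guarantee.

The resulting algorithm, LinPE (lineage PE), imitates a non-private ideal: choose a real record at random and release a variation of it. Let $\eta$ be the error of the learned metric. Let $\alpha(\kappa)$ be the probability mass of these variations that cannot be covered by $\kappa$ clusters. Both are defined in Section 3, and neither involves an embedding.

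**Theorem 1.1 (Informal; see Theorems 3.4 and 3.5).** *Fix any generator that gives each record positive likelihood. LinPE is $(\varepsilon,\delta)$-DP and outputs $\tilde\Omega(\varepsilon n)$ points. For every $\kappa$, each point is within total variation distance*
$$\alpha(\kappa)+\eta+\frac{\kappa\cdot\operatorname{polylog}(nT/\delta)}{\varepsilon n}$$
*of a variation of a random private record. For every generator and data distribution, no $(\varepsilon,\delta)$-DP algorithm can guarantee error below $\alpha(\kappa)-O(\varepsilon n/\kappa+n\delta)$.*

For every such generator there is a metric with $\eta\to0$ as the number of variations per iteration grows. Polynomially many variations suffice when each call has polynomially many outcomes, as for a language model queried one token at a time (Proposition 3.2). If variations approximately preserve the data distribution, LinPE learns that distribution in total variation, with no dependence on dimension beyond $\kappa$ and $\log T$ (Corollary 3.6).

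It is conjectured in [MTZ26] that their rate extends to manifolds of low curvature. With a learned metric, the rate holds however the manifold winds through the embedding space.

**Theorem 1.2 (Informal; see Theorem 3.8).** *Suppose the VariationAPI runs Brownian motion on an unknown compact connected submanifold of dimension $k\geq2$. The metric can be learned in polynomial time from public calls, and from any initialization LinPE has expected $W_1$-error $\tilde O((\varepsilon n)^{-1/k})$.*

Most of the technical work is in the selection step. Each selected candidate is sent to the generator and cannot be withdrawn, so we cannot complete a trajectory and then test whether it is safe. Stopping early can also expose a record.

**Theorem 1.3 (Informal; see Theorem 4.2).** *Let each of $n$ records specify an arbitrary randomized rule for making $T$ successive choices. A $(1,\delta)$-DP algorithm can publish $n/\operatorname{polylog}(nT/\delta)$ sequences, one choice at a time. Each sequence follows the rule of a random record, up to the probability mass contributed by its $\operatorname{polylog}(nT/\delta)$ likeliest sources.*

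Our contributions are as follows:

- We reduce PE for arbitrary generators to contrastive learning on public samples, with no reachability, separation, or warm-start assumption.
- We give a selection rule whose sample complexity is polylogarithmic in $T$. No variant based on Gaussian histograms can match it (Example 3.7).
- We identify the quantity that governs the number of private records needed, for each generator and data distribution.

There are three limitations. We do not claim that a good metric can be trained efficiently for every generator, although privacy never depends on the metric's quality. The selection rule needs a trusted aggregator that can sort scores. The logarithmic factors are large and have not been optimized.

## 2 Preliminaries

Appendix A collects the privacy facts we use, and Appendix B discusses earlier work. We write $\mu_D$ for the empirical distribution of $D$ and $\mathrm{TV}$ for total variation distance. The notation $\tilde O$ hides powers of $\log(nT/\delta)$.

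### 2.1 The Generator as a Markov Chain

Let $\Omega$ be a standard Borel space. A generator with a public schedule of prompts or temperatures is a sequence of Markov kernels $P_1,\dots,P_{T+1}$. We start from a dummy state $Y_0=\bot$, and $P_1(\bot,\cdot)$ is the RandomAPI. Each later kernel consists of one or more calls to the VariationAPI. A *free run* is
$$Y_t\sim P_t(Y_{t-1},\cdot)\quad(1\le t\le T),\qquad X\sim P_{T+1}(Y_T,\cdot).$$
Let $\pi_t$ be the law of $Y_t$. The endpoint $X$ stands in for a private record during training.

**Assumption 1 (Positive Likelihood).** Given $Y_t=y$, the endpoint $X$ has a jointly measurable density $g_t(y,x)$ with respect to a fixed measure, where $g_{t-1}(y,x)=\int P_t(y,dz)\,g_t(z,x)$. Writing $g_0(x)=g_0(\bot,x)$, every private record $x$ satisfies $0<g_0(x)<\infty$.

On a countable domain, this says only that a free run can produce each record. The assumption is not needed for privacy. Define
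$$K_t(x,dz)=\frac{g_t(z,x)}{g_0(x)}\,\pi_t(dz),$$
the law of $Y_t$ given $X=x$. We call a draw from $K_t(x,\cdot)$ a *variation of $x$ at generation $t$*, and write $\mu K_t=\int K_t(x,\cdot)\,\mu(dx)$.

In general, $K_t$ runs the generator backward. If $P_2,\dots,P_{T+1}$ are reversible with respect to the RandomAPI distribution, then $K_t=P_{T+1}P_T\cdots P_{t+1}$. In that case $K_T(x,\cdot)$ is exactly what the VariationAPI would return on input $x$.

## 3 VariationAPI with a Learned Metric

**The Metric.** By a *metric* we mean any sequence of measurable scores $\rho_t:\Omega\times\Omega\to(-\infty,\infty]$. We require neither symmetry nor the triangle inequality. Given $B$ candidates $V=(V_1,\dots,V_B)$, a record $x$ casts the soft nearest-neighbor vote
$$\mathrm{vote}_t(b\mid x,V)=\frac{e^{-\rho_t(x,V_b)}}{\sum_{b'}e^{-\rho_t(x,V_{b'})}},$$
which is taken to be uniform if all scores are infinite.

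To make a training example, draw a free run. For each $t$, place $Y_t$ at a uniform position $b_t$ of a list $V^{(t)}$, and fill the other $B-1$ positions with fresh draws from $P_t(Y_{t-1},\cdot)$. The contrastive loss is
$$\mathrm{Loss}(\rho)=\mathbb E\sum_{t=1}^T-\log\mathrm{vote}_t(b_t\mid X,V^{(t)}).$$
No private data is involved.

Call $H_t=(V^{(1)},b_1,\dots,V^{(t)},b_t)$ the *history*. Let $\mathbb P$ be the law of $H_T$ in a training example, and let $\mathbb P_x$ be its law given $X=x$. Let $\mathbb Q_x$ be its law when $x$ runs the evolution alone: draw $B$ variations of the current point, select one according to $\mathrm{vote}_t(\cdot\mid x,V^{(t)})$, and repeat.

Under $\mathbb P$, the candidates in each list are i.i.d. and the selection is uniform. Hence, as laws of $H_t$,
$$\frac{d\mathbb P_x}{d\mathbb P}=\frac{g_t(Y_t,x)}{g_0(x)},\qquad \frac{d\mathbb Q_x}{d\mathbb P}=\prod_{s\le t}B\cdot\mathrm{vote}_s(b_s\mid x,V^{(s)}).\tag{1}$$

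**Definition 3.1 (Metric Error).** Set $\eta(x)=\mathrm{TV}(\mathbb P_x,\mathbb Q_x)$ and $\eta(\mu)=\mathbb E_{x\sim\mu}\,\eta(x)$.

When the mutual information $I(X;Y_T)$ is finite, put
$$\Gamma(\rho)=\mathrm{Loss}(\rho)-T\log B+I(X;Y_T).$$
Minimizing the loss is the same as minimizing $\Gamma$. The *ideal metric* is $\rho^\star_t(x,z)=-\log g_t(z,x)$.

**Proposition 3.2 (Learning the Metric).**

1. *$\Gamma(\rho)=\mathbb E\,\mathrm{KL}(\mathbb P_X\|\mathbb Q_X)$. Hence $\eta(\mu)\le\sqrt{c\,\Gamma(\rho)/2}$ whenever $\mu\le c\cdot\mathrm{Law}(X)$.*
2. *Under $\rho^\star$, every record satisfies $\eta(x)\to0$ as $B\to\infty$, and*
$$\mathrm{KL}(\mathbb P_x\|\mathbb Q_x)\le\frac1B\sum_{t\le T}\mathbb E_{\mathbb P_x}\frac{g_t(Y_t,x)}{g_{t-1}(Y_{t-1},x)}.$$
3. *If each $P_t(y,\cdot)$ with $t\le T$ has at most $J$ outcomes, then $\Gamma(\rho^\star)\le TJ/B$. If each outcome has probability at least $1/J$, then $\eta(x)\le\sqrt{TJ/(2B)}$ for every record.*
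4. *Let $\mathcal H$ be a class of metrics with values in $[-A,A]$ that has a sup-norm $\frac{\zeta}{8T}$-cover of size $N$. With probability $1-\beta$, an empirical minimizer $\hat\rho$ on $O(T^2(A+\log B)^2\zeta^{-2}\log(2N/\beta))$ examples satisfies $\Gamma(\hat\rho)\le\inf_{\mathcal H}\Gamma+\zeta$.*

We use the condition $\mu\le c\cdot\mathrm{Law}(X)$ only for the marginal law of a single record. For example, it allows the whole dataset to concern a few topics drawn at random from exponentially many. A free run then almost never comes near the data.

**The Clusters.** We group records together when their variations overlap. For a signed measure $\nu$, let $\|\nu\|_+$ be the mass of its positive part.

**Definition 3.3 (Clustering Cost).** For $\kappa\ge1$, let
$$\alpha_t(\mu,\kappa)=\inf_{\nu\ge0,\ \nu(\Omega)\le\kappa}\ \mathbb E_{x\sim\mu}\|K_t(x,\cdot)-\nu\|_+.$$

Taking $\nu$ to be a sum of $\kappa$ probability measures shows that $\alpha_t(\mu,\kappa)$ is at most the $\kappa$-median cost of the distributions $K_t(x,\cdot)$ in total variation.

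### 3.1 Main Theorem

Fix $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$, and a sufficiently large absolute constant $C_0$. Set
$$L=\lceil C_0\log(nT/\delta)\rceil,\qquad n_0=\lfloor\varepsilon n/2\rfloor,\qquad m=\lfloor n_0/L^7\rfloor,\qquad\tau=L^8,$$
and assume $m\ge1$.

LinPE (Algorithm 1) draws a subsample $D_0$ of $n_0$ records and grows $m$ *lineages*, which are i.i.d. given $D_0$. A lineage is a sequence of selected variations, and it may stop early. Let $\hat\mu_t$ be the law of its $t$-th point given $D_0$. A lineage that has already stopped takes a special value $\dagger\notin\Omega$, so stopping counts as error.

**Theorem 3.4.** *For every generator and metric, LinPE is $(\varepsilon,\delta)$-DP, even if all its generator queries are published. It draws at most $TB$ generator samples per lineage.*

*Let $D$ be a fixed or random dataset satisfying Assumption 1, and let $\mu$ be the law of a uniformly chosen record. For every $1\le t\le T$ and $\kappa\ge1$,*
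$$\mathbb E\,\mathrm{TV}(\hat\mu_t,\mu_{D_0}K_t)\le\alpha_t(\mu,\kappa)+\eta(\mu)+\frac{2\kappa\tau}{n_0}.$$
*The same bound holds for $\mathbb E\,\mathrm{TV}(\mathbb E[\hat\mu_t\mid D],\mu_DK_t)$.*

The algorithm does not know $\kappa$, and a single run satisfies the bound at every generation. The next theorem shows that the clustering cost is necessary, even for an algorithm that knows both the generator and $\mu$.

**Theorem 3.5.** *Fix a generator, a generation $t$, and a distribution $\mu$ on records satisfying Assumption 1. Suppose $\varepsilon n\ge1$. There is a random dataset $D$, each of whose records has law $\mu$, such that every $(\varepsilon,\delta)$-DP algorithm $\mathcal A$ and every $\kappa\ge1$ satisfy*
$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\mathcal A(D)\mid D),\mu_DK_t\big)\ge\alpha_t(\mu,\kappa)-\frac{15\varepsilon n}{\kappa}-23n\delta.$$

To compare the two bounds, let $\kappa(\alpha)=\inf\{\kappa\geq1:\alpha_t(\mu,\kappa)\le\alpha\}$. Consider achieving error $\alpha$ on all random datasets with marginal $\mu$. With a good metric, $\tilde O(\kappa(\alpha/3)/(\alpha\varepsilon))$ records suffice. If $\delta\le\alpha/(23n)$, then $\Omega(\alpha\,\kappa(3\alpha)/\varepsilon)$ are necessary.

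For independent records, we can compare the output with the population itself.

**Corollary 3.6 (Learning in Total Variation).** *If $D\sim\mu^n$, then for every $\kappa\ge1$,*
$$\mathbb E\,\mathrm{TV}(\hat\mu_T,\mu)\le\mathrm{TV}(\mu K_T,\mu)+2\alpha_T(\mu,\kappa)+\eta(\mu)+\frac12\sqrt{\frac\kappa{n_0}}+\frac{2\kappa\tau}{n_0}.$$

Suppose $\mu$ is a mixture of $\kappa$ topics, and the variations of each record are within $\zeta$ of its topic in total variation. Then the first two terms sum to at most $3\zeta$. The topics may overlap and may have any shape or dimension.

**Example 3.7 (Gaussian Histograms Cannot Match This).** Let $\Omega=\{0,1\}^k$ with $k$ even. The RandomAPI returns $0^k$, the next $k$ calls resample one bit each in order, and the last call resamples the second half of the string. A topic is the uniform distribution on strings with a given first half.

By Proposition 3.2(3) and Corollary 3.6, LinPE learns any one topic to small constant error from $\operatorname{polylog}(k/(\varepsilon\delta))/\varepsilon$ records. It uses $O(k^2)$ calls per synthetic point.

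PE with the usual Gaussian histograms is $O(\varepsilon^2)$-zCDP under any public metric and selection rule. Its output therefore has mutual information $O(\varepsilon^2n^2)$ with the dataset (Appendix A). By Fano's inequality, it needs $n=\Omega(\sqrt k/\varepsilon)$ records to produce a sample from a random topic with constant probability.

Our last result includes the training of the metric and holds for worst-case datasets.

**Theorem 3.8 (Manifolds).** *Let $\Omega\subset\mathbb R^d$ be a compact, connected, smooth $k$-dimensional submanifold without boundary, of Euclidean diameter at most $1$. Suppose the VariationAPI runs Brownian motion on $\Omega$ for a requested time, and the RandomAPI is arbitrary. Given $k$, one can learn a metric from public calls and run LinPE, in total time polynomial in $n$ and $d$ for fixed $k$, so that for every $D\in\Omega^n$ the output $S$ satisfies*
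$$\mathbb E\,W_1(\mu_S,\mu_D)\le C_\Omega\cdot\tilde O\big((\varepsilon n)^{-1/\max(2,k)}\big).$$
*The constant $C_\Omega$ depends only on the intrinsic geometry of $\Omega$ and the largest ratio of geodesic to Euclidean distance.*

This covers a closed version of the winding curve in [MTZ26]. It says nothing about the Euclidean-metric algorithm studied there.

### 3.2 Proof Outline

The proofs appear in Appendices C, D, and E. The selection rule of Section 4 simulates the mixture of the laws $\mathbb Q_x$, except that each history loses the contributions of its $\tau$ likeliest sources. Replacing $\mathbb Q_x$ by $\mathbb P_x$ costs $\eta$.

By (1), the density of $\mathbb P_x$ depends on a history only through its last point. The discarded mass is thus the same as if we had released that point alone, however many iterations came before. If a measure of mass $\kappa$ dominates every $K_t(x,\cdot)$, the discarded mass is at most $\kappa\tau/n_0$.

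For manifolds, we halve the scale of the variations in each generation. At scale $r$ there are $O(r^{-k})$ clusters, and an error at that scale displaces the output by $\tilde O(r)$. Summing over scales gives the rate.

## 4 Candidate-Selection via Trimmed Likelihoods

It is tempting to follow one random record and stop just before the trajectory would identify it. This is not private.

**Example 4.1 (Stopping Leaks).** Suppose every record votes for the first candidate at every iteration, except that one record deviates at iteration $17$. The rule above stops at iteration $17$ with probability $1/n$. If we replace the exceptional record by an ordinary one, it never stops. This violates $(\varepsilon,\delta)$-DP for every $\varepsilon$ when $\delta<1/n$.

**Setting.** Consider the tree of strings $h\in[B]^{\le T}$, with root $\varnothing$ and children $hb$. A *flow* is a nonnegative function with $q(h)=\sum_bq(hb)$ at internal nodes. Each record $x$ determines a flow $q_x$ with $q_x(\varnothing)=1$. The map from records to flows is public, and may differ between lineages.

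For PE, imagine drawing the generator's answers at every node in advance. Then $q_x(h)$ is the product of the votes of $x$ along the path to $h$.

For $q\in\mathbb R_{\ge0}^{n_0}$ with sorted entries $q_{(1)}\ge q_{(2)}\ge\cdots$, define
$$\mathrm{Trim}(q)=\sum_i\omega_iq_{(i)},\qquad\omega_i=\min\{1,e^{a(i-\tau)}\},\qquad a=L^{-7}.$$
This sum suppresses the records that best explain the path.

**Theorem 4.2 (Private Lineages).** *For arbitrary flows, the $m$ paths produced by Step 2 of Algorithm 1, including their stopping times, are jointly $(1,\delta)$-DP in $D_0$. The probability $R(h)$ that a lineage visits a node $h\neq\varnothing$ satisfies*
$$\frac{1-1/n}{n_0}\sum_{i>\tau}q_{(i)}(h)\ \le\ R(h)\ \le\ \frac e{n_0}\sum_{x\in D_0}q_x(h).$$

**Algorithm 1: Lineage Private Evolution (LinPE).**

1. Sample $n_0$ records $D_0$ from $D$ without replacement.
2. Grow $m$ independent lineages. For each, set $y\gets\bot$, $F\gets1$, $u\gets1$, and $q_x\gets1$ for all $x\in D_0$. Then, for $t=1,\dots,T$:
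   - Draw $V_1,\dots,V_B$ independently from $P_t(y,\cdot)$.
   - Set $q_{x,b}\gets q_x\cdot\mathrm{vote}_t(b\mid x,V)$ and $F_b\gets\mathrm{Trim}((q_{x,b})_{x\in D_0})/n_0$.
   - Set $s\gets u\sum_bF_b/F$, and then $u\gets(s^L+e^{-L})^{1/L}$.
   - With probability $1-s/u$, stop this lineage.
   - Otherwise draw $b$ with probability proportional to $F_b$. Set $y\gets V_b$, $F\gets F_b$, and $q_x\gets q_{x,b}$. The $t$-th point of the lineage is $y$.
3. Return the multiset $S$ of last points, using a RandomAPI sample for any empty lineage.

**Analysis.** Trimming loses some probability mass at each step. The variable $u$ acts as a reserve: early losses lower $u$, and once $u$ nears $1/e$, further losses cause stops. This transition is smooth. The exceptional record in Example 4.1 now changes each stopping probability by only a small factor.

The main difficulty is to keep these small changes from accumulating over $T$ steps. On neighboring datasets, the ratio of trimmed likelihoods stays in a narrow interval around $1$. The ratio can drift upward only when mass is lost, and a lineage stops before losing much. Its total conditional variance is therefore small, whatever the value of $T$. Finally, a record has substantial influence only on the few lineages that it explains well. This lets us grow almost $n_0$ lineages. Appendix C gives the details.

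## A Differential Privacy Preliminaries

Two datasets are neighbors if one is obtained from the other by replacing a record. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in E]\le e^\varepsilon\Pr[\mathcal A(D')\in E]+\delta$ for all neighbors and all events $E$. This inequality holds whenever the log-likelihood ratio exceeds $\varepsilon$ with probability at most $\delta$ under $\mathcal A(D)$. We use three further facts.

- **Group privacy.** For datasets differing in $g$ records, the inequality holds with parameters $(g\varepsilon,ge^{g\varepsilon}\delta)$.
- **Subsampling [BBG18].** Running a $(1,\delta)$-DP algorithm on $n_0$ of $n$ records, sampled without replacement, is $\big(\log(1+(e-1)n_0/n),\ \delta n_0/n\big)$-DP.
- **Concentrated DP [BS16].** The adaptive composition of $T$ Gaussian mechanisms with sensitivity $\sqrt2$ and noise variance $\sigma^2$ is $(T/\sigma^2)$-zCDP. A $\varrho$-zCDP algorithm satisfies $I(D;\mathcal A(D))\le\varrho n^2$ for every random dataset $D$ of size $n$.

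## B Related Works

**Private Evolution.** The closest work is [MTZ26], which introduced the learning-augmented view of PE and proposed learning the metric. Its results need no training, so ours do not formally contain them. The analyses in [LGK+24, GFR25, MTZ26] all compose Gaussian histograms. Soft votes appear in [HRM26]. Intrinsic-dimension Wasserstein rates without a generator are studied in [He26, ZAYA26].

**Private Sampling.** Plausible deniability [BSG17] generates a record from a private seed and releases it only if many other seeds could have produced it. We borrow this view of anonymity. That mechanism shows private seeds to the generator and discards unsafe outputs afterward, neither of which PE permits. Private sampling is formalized in [RSSS21], and [AAB+26] obtains general samplers by coupling complete outputs. Private text generation [GMZG22, FRA24, ABK+24, MK26] is sequential like our problem, but adds up a privacy charge over tokens. To our knowledge, Theorem 4.2 is the first guarantee for sampling such mixtures online at a cost polylogarithmic in their length.

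**Techniques.** The ideal metric implements Doob's $h$-transform, and the loss is InfoNCE [OLV18]. Contrastive learning of such guidance functions appears in [EZLS22, ZBMG24], and Proposition 3.2 adapts these ideas. The exponential rank weights are in the spirit of the shifted inverse mechanism [FDY22]. The reserve is a smooth form of the sparse vector technique [DNR+09]. Charging a record only for the outputs it influences follows the idea of [KMS21].

## C Proof of Theorem 4.2

In this section, $C$ denotes absolute constants that do not depend on $C_0$. By the choice of $C_0$, we may assume that $L$ exceeds any fixed constant.

### C.1 Walking Down a Subflow

A *subflow* is a function $F\ge0$ on the tree with $F(\varnothing)=1$ and $\sum_bF(hb)\le F(h)$. Set $u(\varnothing)=1$. At internal nodes with $F(h)>0$, set
$$\gamma(h)=\frac{\sum_bF(hb)}{F(h)},\qquad u(hb)=\big((\gamma(h)u(h))^L+e^{-L}\big)^{1/L}.$$
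Let $\phi(s)=s/(s^L+e^{-L})^{1/L}$. The *walk on $F$* starts at the root. At an internal node $h$, it continues with probability $\phi(\gamma(h)u(h))$, and then picks a child with probability proportional to $F(hb)$.

Induction on depth shows that the walk visits $h$ with probability
$$R(h)=\frac{F(h)}{u(h)},\qquad\text{where}\quad e^{-1}\le u(h)\le(1+Te^{-L})^{1/L}\le1+\frac1n.\tag{2}$$
Its final node has law
$$\Pi_F(h)=R(h)-\sum_bR(hb)=\frac{F(h)}{u(h)}\big(1-\phi(\gamma(h)u(h))\big),\tag{3}$$
with the convention $\gamma=0$ at leaves. In particular, $\Pi_F(h)>0$ exactly when $F(h)>0$.

**Lemma C.1.** *If $F'\le F$ are subflows and $\zeta=\sum_h(F-F')(h)$, then $\mathrm{TV}(\Pi_F,\Pi_{F'})\le33T\zeta$.*

*Proof.* Primes denote quantities for $F'$. The map $s\mapsto(s^L+e^{-L})^{1/L}$ is 1-Lipschitz, and we have $\gamma\le1$ and $u\le2$. So whenever $F'(h)>0$,
$$|u-u'|(h)\le2\sum_{g\prec h}|\gamma-\gamma'|(g),$$
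where $g$ ranges over the proper ancestors of $h$. Moreover,
$$F'(g)\,|\gamma-\gamma'|(g)\le(F-F')(g)+\sum_b(F-F')(gb),$$
and the right side sums over $g$ to at most $2\zeta$. Since $\sum_{h\succ g}F'(h)\le TF'(g)$, we get $\sum_hF'(h)\,|u-u'|(h)\le4T\zeta$.

By (2), $|R-R'|\le e(F-F')+e^2F'|u-u'|$. By the first equality in (3), the total variation distance is at most $\sum_h|R-R'|(h)\le(e+4e^2T)\zeta$. ∎

### C.2 The Privacy Loss of One Lineage

**Lemma C.2.** *Let $F,F'$ be subflows with $e^{-a}F\le F'\le e^aF$. Suppose $|F-F'|\le E$ for a flow $E$ with $E(\varnothing)=2/n_0$. For $h\sim\Pi_F$, let $\xi=\log(\Pi_F(h)/\Pi_{F'}(h))$. Then*
$$\Pr[|\xi|>1/L]\le e^{-L},\qquad\mathbb E\min\{1,\xi^2\}\le CL^4/n_0.$$

*Proof.* In Steps 1 and 2, we condition the walk on visiting an arbitrary node $h_0$. Write $h_0,\dots,h_\sigma$ for its remaining path, and put $\gamma_t=\gamma(h_t)$ and $\gamma_t'=\gamma'(h_t)$.

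*Step 1: Little mass is lost.* Let $\Lambda=\sum_{t<\sigma}\log(1/\gamma_t)$. By (2), the probability of following a given path $h_0,\dots,h_j$ is
$$\frac{u(h_0)}{u(h_j)}\prod_{t<j}\gamma_t\prod_{t<j}\frac{F(h_{t+1})}{\sum_bF(h_tb)}.$$
The first factor is at most $2e$. The last product sums to at most $1$ over any antichain of endpoints, meaning a set in which no node is an ancestor of another. Summing over the first nodes at which $\prod_t\gamma_t\le e^{-s}$ gives
$$\Pr[\Lambda\ge s]\le6e^{-s}.\tag{4}$$

*Step 2: Lost mass controls variance.* Define
$$Z_t=\frac{F'(h_t)}{F(h_t)},\qquad\bar Z_t=\frac{\sum_bF'(h_tb)}{\sum_bF(h_tb)}=Z_t\frac{\gamma'_t}{\gamma_t},\qquad W_t=\max_{s\le t}|Z_s-1|\le2a.$$
Given the path so far and the decision to continue from $h_t$, the variable $Z_{t+1}$ has mean $\bar Z_t$. Call its conditional variance $v_t$. Since $\gamma'_t\le1$,
$$\bar Z_t-Z_t=\bar Z_t(1-\gamma_t/\gamma_t')\le2(1-\gamma_t)\le2\log(1/\gamma_t).$$

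Consider the potential $\Phi_t=(2W_t+1-Z_t)^2$. We have $\Phi_{t+1}\ge(2W_t+1-Z_{t+1})^2$, because the difference equals
$$4(W_{t+1}-W_t)(W_{t+1}+W_t+1-Z_{t+1})\ge0.$$
Also $0\le2W_t+1-Z_t\le3W_t$. Under the same conditioning, it follows that
$$\mathbb E\,\Phi_{t+1}\ge(2W_t+1-\bar Z_t)^2+v_t\ge\Phi_t-12W_t\log(1/\gamma_t)+v_t.$$
Summing over the steps taken and using $\Phi_\sigma\le9W_\sigma^2$, we obtain
$$\mathbb E\sum_{t<\sigma}v_t\le12\,\mathbb E[W_\sigma(1+\Lambda)].$$

Now let
$$M_t=\prod_{s<t}\frac{Z_{s+1}}{\bar Z_s}=\frac{Z_t}{Z_0}\prod_{s<t}\frac{\gamma_s}{\gamma'_s},\qquad\ell=\max_{t\le\sigma}|\log M_t|.\tag{5}$$
Held constant after time $\sigma$, the process $M$ is a martingale with $M_0=1$. Let $M^\circ$ be this process stopped when $|M_t-1|$ first reaches $1/2$. Each step taken before then has conditional variance $M_t^2v_t/\bar Z_t^2\le3v_t$. Furthermore, $\min\{1,\ell\}\le2\max_t|M^\circ_t-1|$. Doob's $L^2$ inequality therefore gives
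$$\mathbb E\min\{1,\ell^2\}\le C\,\mathbb E[W_\sigma(1+\Lambda)].\tag{6}$$

*Step 3: A tail bound.* By (4), the right side of (6) is at most $Ca$, for every starting node. Hence there is $\theta=C\sqrt a\le1$ such that, from any node, $\log M$ ever moves by $\theta$ with probability at most $1/e$. A single step changes $\log M$ by at most $2a\le\theta$.

From now on, the walk starts at the root. Apply the preceding bound afresh each time $\log M$ has moved by $\theta$. The probability that this happens $L$ times is at most $e^{-L}$. Thus
$$\Pr[\ell>2L\theta]\le e^{-L}.\tag{7}$$

*Step 4: A record rarely matters.* Let
$$W=\min\Big\{2a,\ \max_{t\le\sigma}\frac{E(h_t)}{F(h_t)}\Big\}\ge W_\sigma.$$
A node with $E(h)/F(h)\ge w$ is visited with probability at most $eF(h)\le eE(h)/w$. The first such nodes form an antichain, on which $E$ sums to at most $2/n_0$. Hence $\Pr[W\ge w]\le2e/(n_0w)$, and integrating gives $\mathbb EW\le CL/n_0$. By (4) and (6),
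$$\mathbb E\min\{1,\ell^2\}\le C\big((1+L)\,\mathbb EW+\mathbb E(\Lambda-L)_+\big)\le CL^2/n_0.\tag{8}$$

*Step 5: The privacy loss.* We compare the three factors in (3) at the final node $h=h_\sigma$. For the first, $|\log(F/F')(h)|\le2W$.

For the second, unroll the recursion for $u$:
$$u(h)^L=\prod_{s<\sigma}\gamma_s^L+e^{-L}\sum_{j=1}^\sigma\ \prod_{j\le s<\sigma}\gamma_s^L.$$
By (5), $\prod_{j\le s<\sigma}\gamma_s/\gamma'_s=M_\sigma Z_j/(M_jZ_\sigma)$. Comparing term by term gives $|\log(u/u')(h)|\le2\ell+4W$. Since $u,u'\le2$, also $|u-u'|(h)\le4\ell+8W$.

For the third, differentiation gives
$$s\,\frac{d\phi}{ds}=\phi(1-\phi^L)\le L\phi(1-\phi).$$
As $\phi(s)\le es$, the function $\log(1-\phi(s))$ is $eL$-Lipschitz. At $h$ we have
$$|\gamma'Z_\sigma-\gamma|=\frac{|\sum_b(F'-F)(hb)|}{F(h)}\le W,$$
so $|\gamma-\gamma'|\le2W$. Therefore $|\gamma u-\gamma'u'|\le4\ell+12W$.

Together these bounds give $|\xi|\le CL(\ell+W)$. By (7), with probability at least $1-e^{-L}$ this is at most $CL^2\sqrt a=CL^{-3/2}\le1/L$. The second claim follows from (8) and $\mathbb EW^2\le\mathbb EW\le CL/n_0$. ∎

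### C.3 Trimmed Likelihoods

Let $q(h)=(q_x(h))_{x\in D_0}$. Define $F(\varnothing)=1$, and $F(h)=\mathrm{Trim}(q(h))/n_0$ elsewhere. Define $F'$ in the same way for a neighboring dataset.

**Lemma C.3.** *$F$ and $F'$ are subflows. There are subflows $G\le F$ and $G'\le F'$ that satisfy the hypotheses of Lemma C.2, with both $\sum_h(F-G)(h)$ and $\sum_h(F'-G')(h)$ at most $2Te^{-L}$.*

*Proof.* The weights $\omega_i$ are nondecreasing. By the rearrangement inequality, $\mathrm{Trim}(q)$ is the minimum of $\sum_i\omega_iq_{\pi(i)}$ over permutations $\pi$. A minimum of linear forms is superadditive. Since $q(h)=\sum_bq(hb)$ and $\mathrm{Trim}(\mathbf 1)\le n_0$, both $F$ and $F'$ are subflows.

Suppose the neighboring dataset replaces $x$ by $x'$. The linear forms have coefficients in $[0,1]$, so
$$|F-F'|\le E:=(q_x+q_{x'})/n_0.$$
Vectors differing in one coordinate satisfy $q_{(i+1)}\le q'_{(i)}$. Together with $\omega_{i+1}\le e^a\omega_i$, this gives
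$$\mathrm{Trim}(q)\le\omega_1\|q\|_1+e^a\,\mathrm{Trim}(q').\tag{9}$$

Take $G=\min\{F,e^aF'\}$ and $G'=\min\{F',e^aF\}$. These are subflows, and $e^{-a}G\le G'\le e^aG$. Both lie between $F$ and $F'$, so $|G-G'|\le E$.

By (9), $(F-G)(h)\le\omega_1\|q(h)\|_1/n_0$. The right side sums to $\omega_1=e^{a-L}\le2e^{-L}$ on each of the $T$ levels below the root. The bound for $F'-G'$ is symmetric. ∎

### C.4 Putting it Together

*Proof of Theorem 4.2.* Each lineage is the walk on its subflow $F$. The bounds on $R(h)$ follow from (2), since $\omega_i\le1$ with equality for $i>\tau$.

For privacy, first replace $(F,F')$ by $(G,G')$ in every lineage. Let $\xi$ be the privacy loss of one lineage, and let $\mathcal G=\{|\xi|\le1/L\}$. The hypotheses of Lemma C.2 are symmetric, so $\mathcal G$ has probability at least $1-e^{-L}$ under both laws.

We apply $e^z\le1+z+z^2$, valid for $|z|\le1$, first with $z=-\xi$ and then with $z=L\xi$:
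$$\mathbb E[\xi;\mathcal G]\le\Pi_G(\mathcal G)-\Pi_{G'}(\mathcal G)+\mathbb E[\xi^2;\mathcal G]\le CL^4/n_0,$$
$$\mathbb E[e^{L\xi};\mathcal G]\le1+L\,\mathbb E[\xi;\mathcal G]+L^2\,\mathbb E[\xi^2;\mathcal G]\le1+CL^6/n_0\le e^{1/m}.$$
By independence and Markov's inequality, the total loss of the $m$ lineages exceeds $1$ with probability at most $(m+e)e^{-L}$.

By Lemmas C.1 and C.3, returning to $(F,F')$ changes each joint law by at most $66mT^2e^{-L}$ in total variation. The final nodes are therefore $(1,\delta')$-DP with $\delta'\le CnT^2e^{-L}\le\delta$. Each final node determines its whole path and its stopping time. ∎

## D Proofs of the Total Variation Results

### D.1 Learning the Metric

*Proof of Proposition 3.2.* (1) Take logarithms in (1) with $t=T$, and average over a training example. The first density contributes $I(X;Y_T)$, and the second contributes $T\log B-\mathrm{Loss}(\rho)$. Their difference is $\mathbb E\,\mathrm{KL}(\mathbb P_X\|\mathbb Q_X)$. The bound on $\eta(\mu)$ follows from the inequalities of Pinsker and Jensen.

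(2) Let $r_{t,b}=g_t(V^{(t)}_b,x)/g_{t-1}(Y_{t-1},x)$ and $\bar r_t=\frac1B\sum_br_{t,b}$. Under $\rho^\star$, the $t$-th factor of $d\mathbb Q_x/d\mathbb P$ is $r_{t,b_t}/\bar r_t$. The numerators telescope to $d\mathbb P_x/d\mathbb P$. Thus, $\mathbb P_x$-almost surely,
$$\frac{d\mathbb P_x}{d\mathbb Q_x}=\prod_t\bar r_t.$$
Under $\mathbb P_x$, the law of $(Y_1,\dots,Y_T)$ does not depend on $B$. Given this path and the positions $b_t$, the $B-1$ unselected ratios in each list are i.i.d. with mean $1$.

By the law of large numbers, each $\bar r_t$ tends to $1$ in probability. Hence $\eta(x)=\mathbb E_{\mathbb P_x}(1-\prod_t\bar r_t^{-1})_+\to0$. The bound on the divergence follows from
$$\mathbb E\log\bar r_t\le\mathbb E\,\bar r_t-1\le\mathbb E\,r_{t,b_t}/B.$$

(3) The recursion for $g_{t-1}$ gives $r_{t,b_t}\le1/P_t(Y_{t-1},\{Y_t\})$. If there are at most $J$ outcomes, the mean of this bound over a free run is at most $J$. Under the stronger hypothesis it is at most $J$ pointwise. Now apply parts (1) and (2), and Pinsker's inequality.

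(4) The loss of one example lies in $[0,T(2A+\log B)]$ and is $2T$-Lipschitz in $\rho$ under the sup norm. Hoeffding's inequality and a union bound make the empirical loss accurate to $\zeta/4$ on the cover, so it is accurate to $3\zeta/4$ on $\mathcal H$ in the worst case. To compare $\hat\rho$ with any $\rho\in\mathcal H$, apply Hoeffding's inequality instead to the pointwise minimum of the loss over each cell of the cover, and to the loss of one near-optimal $\rho$, all with accuracy $\zeta/8$. A cell's minimum is within $\zeta/2$ of the loss of each of its members. If $\rho$ is within $\zeta/4$ of optimal, this gives $\mathrm{Loss}(\hat\rho)\le\mathrm{Loss}(\rho)+3\zeta/4\le\inf_{\mathcal H}\mathrm{Loss}+\zeta$. ∎

### D.2 The Discarded Mass

Fix $D_0$. Let $\bar{\mathbb P}$ and $\bar{\mathbb Q}$ be the averages of $\mathbb P_x$ and $\mathbb Q_x$ over $x\in D_0$. Let $\hat{\mathbb P}_t$ be the law of a lineage's history $H_t$, with value $\dagger$ if the lineage has stopped. Let $\theta_t$ be the total variation distance between $\hat{\mathbb P}_t$ and the law of $H_t$ under $\bar{\mathbb P}$.

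**Lemma D.1.** *Away from $\dagger$, we have $\hat{\mathbb P}_t\le e\bar{\mathbb Q}$. For every finite measure $\nu\geq0$,*
$$\theta_t\le\frac1n+\frac{\tau\,\nu(\Omega)}{n_0}+\frac1{n_0}\sum_{x\in D_0}\Big(\eta(x)+\|K_t(x,\cdot)-\nu\|_+\Big).$$

*Proof.* All densities are with respect to the law of $H_t$ under $\mathbb P$. Put $h=(b_1,\dots,b_t)$. By (1), $\mathbb P_x$ has density $f_x=g_t(Y_t,x)/g_0(x)$, and $\mathbb Q_x$ has density $B^tq_x(h)$.

The probability $R(h)$ depends only on the candidate lists along $h$. So $\hat{\mathbb P}_t$ has density $B^tR(h)$ away from $\dagger$. The first claim is now the upper bound in Theorem 4.2.

Let $c_x=\min\{f_x,B^tq_x(h)\}$, so that $\mathbb E_{\mathbb P}\,c_x\ge1-\eta(x)$. By the lower bound in Theorem 4.2, the densities of $\hat{\mathbb P}_t$ and $\bar{\mathbb P}$ are both at least
$$\frac{1-1/n}{n_0}\sum_{i>\tau}c_{(i)}.$$
Thus $1-\theta_t$ is at least the integral of this expression.

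Let $w$ be the density of the part of $\nu$ that is absolutely continuous with respect to $\pi_t$. Each $c_x$ is at most $w(Y_t)+(f_x-w(Y_t))_+$. Applying this to the $\tau$ largest entries gives
$$\sum_{i>\tau}c_{(i)}\ge\sum_xc_x-\tau w(Y_t)-\sum_x(f_x-w(Y_t))_+.$$
Since $f_x$ depends only on $Y_t$, we have $\mathbb E_{\mathbb P}(f_x-w(Y_t))_+=\|K_t(x,\cdot)-\nu\|_+$. Also $\mathbb E_{\mathbb P}\,w(Y_t)\le\nu(\Omega)$. Integrating proves the bound. ∎

### D.3 Putting it Together

*Proof of Theorem 3.4.* For each lineage, draw the generator's answers at all nodes in advance, independently of the data. Given these answers, Theorem 4.2 makes the paths $(1,\delta)$-DP in $D_0$. All queries and outputs are post-processing of the paths. Since $(e-1)n_0/n\le\varepsilon$, subsampling gives $(\varepsilon,\delta)$-DP.

Projecting a history onto its last point gives $\mathrm{TV}(\hat\mu_t,\mu_{D_0}K_t)\le\theta_t$. Take expectations in Lemma D.1, minimize over $\nu$, and use $1/n\le\kappa\tau/n_0$. The last assertion follows from convexity of total variation, since $\mathbb E[\mu_{D_0}\mid D]=\mu_D$. ∎

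*Proof of Corollary 3.6.* Write $f_x(z)=g_T(z,x)/g_0(x)$ and $\bar f=\mathbb E_{x\sim\mu}f_x$. Fix $\nu$ of mass at most $\kappa$, with density $w$ as above. Split $f_x=\min\{f_x,w\}+(f_x-w)_+$.

The records of $D_0$ are i.i.d. At each $z$, the empirical mean of the first part has variance at most $w\bar f/n_0$. By Cauchy–Schwarz, its expected $L^1(\pi_T)$ deviation is at most $\sqrt{\kappa/n_0}$. The expected deviation of the second part is at most $2\,\mathbb E_x\|K_T(x,\cdot)-\nu\|_+$. Therefore
$$\mathbb E\,\mathrm{TV}(\mu_{D_0}K_T,\mu K_T)\le\tfrac12\sqrt{\kappa/n_0}+\alpha_T(\mu,\kappa).$$
Theorem 3.4 and the triangle inequality finish the proof. ∎

### D.4 The Lower Bound

*Proof of Theorem 3.5.* Let $g=\lceil1/\varepsilon\rceil$, and divide the $n$ positions into $N=\lceil n/g\rceil$ blocks of size at most $g$. Then $g\varepsilon\le2$, $N\le2\varepsilon n$, and $Ng\le3n$. Draw $x_1,\dots,x_N$ independently from $\mu$, and fill block $j$ with copies of $x_j$.

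Let $f_x(z)=g_t(z,x)/g_0(x)$ and $\bar f=\mathbb E_{x\sim\mu}f_x$. Define
$$E_x=\{z:f_x(z)>\kappa\bar f(z)\},\qquad E=\bigcup_jE_{x_j}.$$
The measure $\kappa\,\mu K_t$ has mass $\kappa$, so
$$\mathbb E[\mu_DK_t(E)]\ge\mathbb E_xK_t(x,E_x)\ge\mathbb E_x\|K_t(x,\cdot)-\kappa\,\mu K_t\|_+\ge\alpha_t(\mu,\kappa).$$

For each fixed $z$, Markov's inequality gives $\Pr_{x\sim\mu}[z\in E_x]\le1/\kappa$. If we refill block $j$ with a fresh draw, the algorithm's output becomes independent of $x_j$. Group privacy thus gives $\Pr[\mathcal A(D)\in E_{x_j}]\le e^2/\kappa+e^2g\delta$. Summing over $j$,
$$\Pr[\mathcal A(D)\in E]\le15\varepsilon n/\kappa+23n\delta.$$
Subtracting the two estimates proves the theorem. ∎

## E Proof of Theorem 3.8

In this section, $C$ and $c$ are positive constants that depend on $\Omega$ as in the theorem. We may assume that $n_0$ exceeds both $L^7$ and a large such constant. Otherwise any RandomAPI sample satisfies the claimed bound.

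Let $p_s$ be the heat kernel with respect to normalized volume, and let $d_\Omega$ be geodesic distance. We use the following standard estimates for compact connected manifolds [LY86, Hsu99]. For $0<s\le1$,
$$p_s(y,x)\le Cs^{-k/2}e^{-d_\Omega(x,y)^2/(Cs)},\qquad|\nabla_x\log p_s(y,x)|\le C\Big(\frac{d_\Omega(x,y)}s+\frac1{\sqrt s}\Big).\tag{10}$$
The kernel is symmetric, and $\|x-y\|\le d_\Omega(x,y)\le C\|x-y\|$. So $\log p_s$ is $(C/s)$-Lipschitz in each argument for Euclidean distance. Since $p_s(y,\cdot)$ takes the value $1$ somewhere, we also have $|\log p_s|\le C/s$.

Set $T=\lfloor k^{-1}\log_2n_0\rfloor$. For $2\le t\le T$, let $P_t$ run Brownian motion for time $3\cdot4^{-t}$. Let $P_{T+1}$ run it for time $4^{-T}$. Then, for $1\le t\le T$,
$$g_t=p_{4^{-t}},\qquad c\le g_0\le C,\qquad g_t/g_0\le C2^{tk}\le Cn.\tag{11}$$

### E.1 A Metric That Is Accurate for Every Record

**Lemma E.1.** *For a suitable $B$ polynomial in $n$, one can learn in polynomial time a metric that satisfies $\sup_x\eta(x)\le1/n$ with probability $1-1/n$.*

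*Proof.* Let $A=n^3$. Let $\mathcal H$ consist of the metrics with values in $[-A,A]$ that are $A$-Lipschitz in each argument. Since $C4^T\le A$, this class contains $\rho^\star$.

The ratio $g_t(Y_t,x)/g_{t-1}(Y_{t-1},x)$ has mean $1$ under $\mathbb P$. By (1) and (11), its mean under $\mathbb P_x$ is at most $Cn$. Proposition 3.2(1) and (2) give $\Gamma(\rho^\star)\le CnT/B$.

The manifold has covering numbers at most $Cr^{-k}$ for $r\le1$. Discretizing function values on a net shows that $\mathcal H$ has a sup-norm $r$-cover of log-size at most $T(CA/r)^{2k+1}$. By Proposition 3.2(4), any inverse-polynomial bound on $\Gamma(\hat\rho)$ can be reached with polynomial $B$ and polynomially many examples.

Empirical minimization is a convex program. Its variables are the scores of the sampled pairs, its constraints are linear, and its objective is a sum of log-sum-exp and linear terms. We solve it to inverse-polynomial accuracy, then extend the scores by McShane's formula and clip them to $[-A,A]$. This uses only Euclidean distances.

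It remains to pass from average to uniform accuracy. Both log-densities in (1) are $2TA$-Lipschitz in $x$, so $\eta$ is $4TA$-Lipschitz. If $\eta(x)>1/n$ at some point, then $\eta\ge1/(2n)$ on a ball of radius $1/(8TAn)$ around it. Since $g_0\ge c$, this implies
$$\sqrt{\Gamma(\hat\rho)/2}\ \ge\ \mathbb E\,\eta(X)\ \ge\ \frac cn\,(8TAn)^{-k}.$$
Taking $\Gamma(\hat\rho)\le n^{-12k-4}$ rules this out. ∎

### E.2 Putting it Together

*Proof of Theorem 3.8.* Condition on $D_0$ and on the event in Lemma E.1. The complement of this event adds at most $1/n$ to the expected error. By (11), the measure $\nu=C2^{tk}\pi_t$ dominates every $K_t(x,\cdot)$. Lemma D.1 gives
$$\theta_t\le C\tau2^{tk}/n_0.$$

Let $r_t=C'2^{-t}\sqrt{\log n}$ for a large constant $C'$, so that $r_1\ge1$. For $t\ge2$, the first bound in (10) gives $\mathbb P[\|Y_t-Y_{t-1}\|>r_t]\le n^{-3}$. By (11), this event has probability at most $1/n$ under $\bar{\mathbb P}$. It therefore has probability at most $2/n$ under $\bar{\mathbb Q}$, and at most $2e/n$ under $\hat{\mathbb P}_t$.

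Let $\hat\mu$ be the law of a lineage's output, and let $\varphi:\Omega\to[0,1]$ be 1-Lipschitz. Put $\Delta_1=\varphi(Y_1)$ and $\Delta_t=\varphi(Y_t)-\varphi(Y_{t-1})$ for $t\ge2$, with $\Delta_t=0$ on $\dagger$.

For a nonempty lineage, $\sum_t\Delta_t$ is the value of $\varphi$ at its output. A lineage is empty with probability at most $\theta_1$. Under $\bar{\mathbb P}$, the same sum equals $\varphi(Y_T)$. Splitting each term according to whether $|\Delta_t|\le r_t$ yields
$$\Big|\int\varphi\,d\hat\mu-\int\varphi\,d(\mu_{D_0}K_T)\Big|\le\theta_1+\sum_{t=1}^T\Big(2r_t\theta_t+\frac7n\Big)\le C\tau T\sqrt{\log n}\;2^{-T}.$$
The last step uses $2^{t(k-1)}/n_0\le2^{-T}$ for $t\le T$. By Kantorovich duality, the same bound holds for $W_1(\hat\mu,\mu_{D_0}K_T)$.

By (10) and (11), the density $g_T(z,x)/g_0(x)$ is at most $1/n$ when $\|z-x\|>r_T$. So $W_1(\mu_{D_0}K_T,\mu_{D_0})\le r_T+1/n$. Since $2^{-T}\le2n_0^{-1/k}$, we conclude that
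$$W_1(\hat\mu,\mu_{D_0})\le C\cdot\tilde O(n_0^{-1/k}).$$

Finally, on a space with covering numbers $Cr^{-k}$, the empirical measure of $j$ i.i.d. samples has expected $W_1$-error at most $Cj^{-1/\max(2,k)}\log(2j)$ [BL14]. The proof of this bound uses only the variances of cell counts, which sampling without replacement does not increase. Apply it to $S$ with $j=m$ and to $D_0$ with $j=n_0$. Both sizes are $\tilde\Omega(\varepsilon n)$, so the triangle inequality completes the proof. ∎
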